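# Approximating Infeasible 2VPI-Systems with Arbitrary Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear system with two variables per inequality (a 2VPI-system) can be tested for feasibility in polynomial time. Deleting a minimum weight set of inequalities to make it feasible (MinFs2) is NP-hard. For arbitrary coefficients, the approximation ratios in the literature are essentially linear in the size of the system.

Our main result concerns systems of $m$ inequalities whose variables and coefficients lie in $[-1,1]$. For every fixed $\varepsilon>0$ and every tolerance $\delta\in(0,1/2]$, we compute a point at which the inequalities violated by more than $\delta$ have weight $O(m^\varepsilon\log^4(1/\delta))$ times the optimum. The algorithm is deterministic, and its running time is polynomial in the input size and $\log(1/\delta)$. For integer data and unrestricted real variables, it yields an exactly feasible subsystem with ratio $O(m^\varepsilon\log^4 M)$, where $M\ge2$ bounds the subdeterminants of the augmented constraint matrix.

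## 1 Introduction

When a linear model has no solution, one usually wants to repair it by giving up as little of it as possible. In the problem MinFs we are given weighted linear constraints, and we look for a lightest set whose removal leaves a feasible system. With $n$ variables, it can be approximated within a factor of $n+1$ [2], and no constant factor is possible unless P = NP [3].

In this paper we study MinFs2, the case in which each inequality has the form $ax_i+bx_j\le c$. Leithäuser, Krumke and Merkert [14] considered equations of the special form $x_i-x_j=c$. They gave a 2-approximation for planar constraint graphs, and a constant factor when, in addition, the variables have interval domains. For difference equations, consistency is easy to check inside a piece of small diameter, which makes low-diameter decompositions applicable [1].

Inequalities are much less well understood. Already the difference constraints $x_i-x_j\le c$ contain three classical problems:

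- Directed feedback set, which admits no constant factor unless P = NP [16].
- Length-bounded cut, for which the known ratio in unweighted graphs is $O(n^{2/3})$ [4]. See [13] for hardness results.
- The discrete time-cost tradeoff problem, for which the known ratio is half the depth of the project [7].

Parameterized algorithms are known for difference constraints [5] and for two-variable equations [8]. For inequalities with arbitrary coefficients we know of no previous ratio $O(m^{1-\Omega(1)})$, even if a polynomially small violation of the retained inequalities is tolerated.

We obtain the ratio $O(m^\varepsilon\log^4(1/\delta))$ for every fixed $\varepsilon>0$, where the variables have bounded domains and $\delta$ is the tolerated violation after normalization. There is no restriction on the constraint graph, on the weights, or on the signs and ratios of the coefficients. The tolerance can be traded for a dependence on the subdeterminants of the system. We do not remove the dependence on the numbers altogether.

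Arbitrary coefficients destroy the translation invariance of difference constraints. Our main idea is to restore it by a change of units. Given an almost feasible point, we compute a positive vector $h$ that is almost a feasible direction and is about as large as the required correction. In units of $h$, the correction is governed by difference constraints. The vector $h$ is itself found from difference constraints on its logarithms. Both steps need a rounding theorem for the Sherali–Adams relaxation [17] of difference constraints, which we prove first.

We use several known techniques: random shifts as in Miller, Peng and Xu [15], scaling of potentials as in Goldberg [9], the doubling of variables of Hochbaum et al. [11], and the round-or-cut method of Carr et al. [6]. Combining samples by operations that preserve the constraints is common in constraint satisfaction; see [12] for lattice operations.

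Section 2 fixes the notation, and Section 3 proves the rounding theorem. Section 4 contains the algorithm for arbitrary coefficients and our main result, Theorem 2. Section 5 derives the consequences for exact feasibility.

## 2 Preliminaries and Problem Definition

An instance of MinFs2 consists of real variables $x_1,\dots,x_n$ and $m$ weak linear inequalities with rational data, each involving at most two variables. Inequality $e$ has weight $w_e\ge0$, and OPT is the least weight violated by any point. We assume $n\le 2m$. An equation is represented by two inequalities of the same weight.

In MinFs2-D every variable must also lie in a given bounded interval. After an affine substitution and a scaling of the rows, all domains are $[-1,1]$ and all coefficients lie in $[-1,1]$. We always assume this normalization and measure violations with respect to it.

Fix $\varepsilon\in(0,1)$. Let $N$ be the maximum of $5m$ and a sufficiently large constant, and put
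$$\lambda=\lceil\log_2N\rceil,\qquad K=\lceil N^{\varepsilon/3}\rceil .$$
The notation $\tilde O$ hides factors $\lambda^{O(1)}$. All constants, including the exponents of running times, may depend on $\varepsilon$. A probability is *negligible* if it is $e^{-\Omega(\lambda^2)}$. We write $y^+=\max(y,0)$ and $y^-=(-y)^+$.

In a digraph with lengths $\ell$, a potential $z$ *satisfies* the arc $e=(u,v)$ if $z_v-z_u\le\ell_e$. In that case $\lfloor z\rfloor$ satisfies the arc for the length $\lceil\ell_e\rceil$. If $\ell_e\ge0$, the arc also remains satisfied when all values are clipped to a common interval.

**Definition 1.** *Suppose that every vertex has a finite domain. A $k$-local distribution $X$ assigns to each set of at most $k$ vertices a probability distribution on the assignments of that set. Any two of these distributions must agree on the common vertices.*

We write $p_e$ for the probability that $X$ violates the arc $e$, and call $\sum_ew_ep_e$ the *cost* of $X$. For constant $k$ and domains of size $N^{O(1)}$, the $k$-local distributions are described by a linear program of polynomial size.

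We often take $t$ independent copies of $X$ and define $X'_v$ as a function of their values at $v$. Then $X'$ is again $k$-local. If the functions may also read the values at one fixed vertex $c$, then $X'$ is $(k-1)$-local. The probability that some copy violates $e$ is at most $tp_e$. Such constructions only serve to bound the value of a linear program and need not be computed.

## 3 Rounding Algorithm for Difference Constraints

**Theorem 1.** *For every constant $\kappa$ there are a constant $k$ and a deterministic polynomial time algorithm with the following property. The input is a digraph with fewer than $N$ vertices and at most $N^\kappa$ arcs, integer lengths, nonnegative integer weights, and an integer interval $I_v$ for each vertex. All numbers are at most $N^\kappa$ in absolute value. If some $k$-local distribution with domains $I_v$ has cost $W$, the algorithm finds integers $z_v\in I_v$ that violate arcs of weight $\tilde O(K^2)(W+1)$.*

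All recursions in this section have constant depth, and all lengths, weights and ranges are $N^{O(1)}$. Fix $\tau=N^{-O(1)}$ such that the total weight is at most $1/\tau$, and define
$$\operatorname{val}(X)=\sum_ew_e(p_e+\tau).$$
The term $\tau$ absorbs negligible probabilities. Let $\operatorname{val}_U(X)$ be the same sum over the arcs inside a vertex set $U$, and let $\mu(v)$ be the sum over the arcs leaving $v$. Thus $\operatorname{val}_U(X)\le\mu(U)$. We also put
$$\bar X_v=\mathbb E X_v,\qquad d(u,v)=\mathbb E(X_v-X_u)^+ .$$
For $k\ge3$, the function $d$ obeys the directed triangle inequality.

**Lemma 1 (cf. [15]).** *Let $C$ and $V$ be nonempty sets of size at most $N$, let $\psi:C\times V\to\mathbb Q$ and $r>0$, and let $\mu\ge0$ be a measure on $V$. One can compute shifts $\rho_c\in[0,\lambda r]$ such that, for*
$$\varphi_c(v)=\psi(c,v)-\rho_c,\qquad \varphi(v)=\min_c\varphi_c(v),\qquad U_c=\{v:\varphi_c(v)\le\varphi(v)+5r\},$$
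*we have $\sum_c\mu(U_c)\le128\mu(V)$.*

*Proof.* Choose the shifts independently from $\{0,r,\dots,\lambda r\}$, with $\Pr[\rho_c\ge jr]=2^{-j}$. For every real $y$,
$$\Pr[\rho_c\ge y-5r]\le64\left(\Pr[\rho_c>y]+2^{-\lambda}\right).$$
Condition on all shifts other than $\rho_c$. It follows that $\Pr[v\in U_c]$ is at most $64\cdot2^{-\lambda}$ plus 64 times the probability that $c$ is the unique minimizer at $v$. The sum over $c$ is at most 128.

Given $\rho_c$, the event $v\in U_c$ is an intersection of independent events. Hence the method of conditional expectations runs in polynomial time. □

A *cut instance* consists of a digraph with nonnegative integer lengths, disjoint vertex sets $S,T$, and an integer $L\ge1$. Let $\operatorname{lp}_k$ be the minimum of $\operatorname{val}(X)$ over the $k$-local distributions with values in $\{0,\dots,L\}$ that equal $0$ on $S$ and $L$ on $T$. We prove the following statement by induction on $i$.

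> $(P_i)$ Given a cut instance with at most $K^i$ vertices and a number $0<D\le L/2$, one can compute arcs of weight $\tilde O(K)(1+KD/L)\operatorname{lp}_{i+2}$ whose deletion makes the distance from $S$ to $T$ at least $D$.

The factor $1+KD/L$ drives the induction. Detecting a rare event takes many copies of $X$ and is therefore expensive. But a rare event matters only if it produces a large jump, and then $D/L$ is small in the resulting instance.

**Lemma 2.** *Assume $(P_i)$. Let $X$ be $(i+3)$-local with values in $\{0,\dots,L\}$, on a digraph with nonnegative integer lengths, and put $r=L/(K\lambda^2)$. Let $c$ be a vertex, and let $U$ be a set of at most $K^i$ vertices with $d(c,v)\le2\lambda r$ for all $v\in U$.*

*One can delete arcs of weight $\tilde O(K^2)\operatorname{val}_U(X)$ so that every remaining walk inside $U$ from $a$ to $b$ with $d(c,b)-d(c,a)\ge r$ has length at least $r/\lambda^3$.*

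*Proof.* Multiplying the lengths, $X$ and $L$ by $K\lambda^5$, we may assume $r\ge\lambda^3$.

For $y\le L$, write $y^+$ as a sum of at most $\lambda$ *layers*. The first is $\min(y^+,r)$ and has height $s=r$. The others are $\min((y-s)^+,s)$, with heights $s=r,2r,4r,\dots$ below $L$. For a layer $f$ of height $s$, put $\bar f(v)=\mathbb Ef(X_v-X_c)$. For $v\in U$ we have
$$\bar f(v)\le2\lambda r,\qquad \Pr[f(X_v-X_c)>0]\le2\lambda r/s. \tag{1}$$

Let $\eta=r/(5\lambda)$. For each layer $f$ and each multiple $\theta$ of $\eta$ in $[0,2\lambda r]$, form the cut instance on $U$ with
$$S=\{v:\bar f(v)\le\theta\},\qquad T=\{v:\bar f(v)\ge\theta+4\eta\},\qquad L'=\lfloor s/(10\lambda^2)\rfloor .$$
If $d(c,b)-d(c,a)\ge r$, some layer has $\bar f(b)-\bar f(a)\ge5\eta$. Hence $a\in S$ and $b\in T$ in one of these $O(\lambda^3)$ instances.

We bound $\operatorname{lp}_{i+2}$ for one instance. Take $t=\lambda^5s/r$ copies of $X$, and let $A_v$ be the sum of $f(X_v-X_c)$ over the copies. Then $A_v/s$ is a sum of independent variables in $[0,1]$, its mean is at most $2\lambda^6$, and $t\eta/s=\lambda^4/5$. By (1) and Chernoff bounds, the following hold for each $v\in U$ except with negligible probability:

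- $|A_v-t\bar f(v)|\le t\eta$;
- at most $4\lambda^6$ terms of $A_v$ are nonzero.

Let $X'_v$ be
$$\left\lfloor\frac{A_v-t(\theta+\eta)}{4\lambda^6}\right\rfloor$$
clipped to $[0,L']$, and overwrite it by $0$ on $S$ and by $L'$ on $T$. Since $2t\eta/(4\lambda^6)=s/(10\lambda^2)$, overwriting changes a value only with negligible probability.

Suppose that all copies satisfy $e=(u,v)$. Each term then increases by at most $\ell_e$ from $u$ to $v$, and it can increase only if it is nonzero at $v$. So $X'$ violates $e$ with probability at most $tp_e+\tau$. This gives $\operatorname{lp}_{i+2}\le2t\operatorname{val}_U(X)$.

Apply $(P_i)$ with $D=r/\lambda^3\le L'/2$. We have $t=\tilde O(K)$ and $tD/L'=\tilde O(1)$, so the deleted weight is
$$\tilde O(K)(1+KD/L')\,t\operatorname{val}_U(X)=\tilde O(K^2)\operatorname{val}_U(X).$$
The union over all instances has the required property. □

**Lemma 3.** *Statement $(P_i)$ holds for every fixed $i$.*

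*Proof.* For $i=0$ there is no path from $S$ to $T$. Let $i\ge1$ and $S\neq\emptyset$. We first describe a *basic step* that achieves distance $L/(K\lambda^5)$ at cost $\tilde O(K)\operatorname{lp}_{i+2}$.

Compute an optimal $X$ and put $r=L/(K\lambda^2)$. Delete all arcs with $p_e\ge r/L$, at cost $\tilde O(K)\operatorname{val}(X)$. Ignore the arcs of length at least $r$, since a path that uses one is long enough. Every other arc $(u,v)$ has $d(u,v)\le2r$.

Consider the slabs $\{v:\theta<\bar X_v\le\theta+2\lambda r\}$, where $\theta\in[0,L/2]$ is a multiple of $2\lambda r$. They are disjoint, and there are more than $2K$ of them. Choose one with at most $K^{i-1}$ vertices and $\mu$-measure at most $\operatorname{val}(X)/K$.

Apply Lemma 1 with $C=\{c:\bar X_c\le\theta\}$, with $\psi=d$, and with $\mu$ set to zero outside the slab. Put
$$U'_c=\{v:\varphi(v)>0,\ \varphi_c(v)\le5r\}\subseteq U_c .$$
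Since $\varphi\le0$ on $C$, a vertex $v\in U'_c$ has $\bar X_v>\theta$. It also has $d(c,v)\le2\lambda r$, and hence $\bar X_v\le\theta+2\lambda r$. So $U'_c$ lies in the slab. Apply Lemma 2, with $(P_{i-1})$, to every $U'_c$. The total cost is
$$\tilde O(K^2)\cdot128\operatorname{val}(X)/K=\tilde O(K)\operatorname{val}(X).$$

Consider a remaining path from $S$ to $T$. It starts with $\varphi\le0$ and ends with $\varphi\ge L-\theta-\lambda r>3r$. Along one arc, each $\varphi_c$ increases by at most $2r$, and so does $\varphi$.

Let $a$ be the last vertex of the path with $\varphi(a)\le2r$, and let $c$ be a minimizer at $a$. From $a$ onward we have $\varphi>0$. Let $b$ be the first later vertex with $\varphi_c(b)>3r$. The subpath from $a$ to $b$ lies in $U'_c$, and $d(c,b)-d(c,a)>r$. Its length is therefore at least $r/\lambda^3=L/(K\lambda^5)$. This completes the basic step.

Now suppose that the current distance is $D'<D$. Put $\pi_v=\min(\operatorname{dist}(S,v),D')$, and give the remaining arcs the nonnegative lengths $\ell_e+\pi_u-\pi_v$. Together with the range $L-D'\ge L/2$, this defines a new cut instance. Clipping $X-\pi$ to $[0,L-D']$ shows that $\operatorname{lp}_{i+2}$ has not increased.

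A basic step on the new instance increases the original distance by at least $L/(2K\lambda^5)$. Hence $\tilde O(1+KD/L)$ steps suffice. □

Next we allow negative lengths. For a walk $P$, let $\ell^+(P)$ and $\ell^-(P)$ be the sums of $\ell_e^+$ and $\ell_e^-$ along $P$.

**Lemma 4.** *For every fixed $j$ there are a constant $k$ and an integer $\beta=\tilde O(1)$ with the following property. Suppose that all lengths are integers of value at least $-1$, and let $1\le L\le K^j$. Let $X$ minimize $\operatorname{val}$ among the $k$-local distributions with values in $\{0,\dots,L\}$. One can delete weight $\tilde O(K^2)\operatorname{val}(X)$ so that every remaining walk satisfies*
$$\ell^-(P)\le\beta\,(\ell^+(P)+L).$$

*Proof.* We use induction on $j$. Put $r=L/(K\lambda^2)$.

Suppose first that $r<1$, which covers $j=0$. Every arc has $\bar X_v-\bar X_u\le\ell_e+(L+1)p_e$. For uniform $\theta\in[0,1)$, the potential $\lfloor\bar X+\theta\rfloor$ thus violates $e$ with probability at most $(L+1)p_e$. Choose the best $\theta$ and delete the violated arcs. Every remaining walk has length at least $-L$, as required.

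Now let $r\ge1$. Delete the arcs with $p_e\ge r/L$, so that the others have $d(u,v)\le\ell_e^++r$. Apply Lemma 1 with $C=V$ and
$$\psi(c,v)=\mathbb E|X_v-X_c|=2d(c,v)-\bar X_v+\bar X_c. \tag{2}$$
Then $-\lambda r\le\varphi\le0$, and $\psi(c,\cdot)\le2\lambda r$ on $U_c$. We treat every $U_c$ in two ways.

First, apply Lemma 2 to $U_c$ with the lengths $\ell^+$ and a constant $i$ such that $K^i\ge N$. Afterwards, $d(c,\cdot)$ increases by at most $r+2\lambda^4\ell^+(P)$ along any walk $P$ inside $U_c$.

Second, apply the induction hypothesis to $U_c$ with $L'=2\lceil20\lambda r\rceil\le L/K$. To bound its cost, take the median of $2\lambda^2+1$ copies of $X_v-X_c$. By Markov's inequality and a Chernoff bound, the median lies in $[-L'/2,L'/2]$ except with negligible probability. Medians preserve difference constraints. After shifting and clipping, we obtain a $(k-1)$-local distribution of value $\tilde O(\operatorname{val}_{U_c}(X))$.

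By Lemma 1, the total deleted weight is $\tilde O(K^2)\operatorname{val}(X)$.

Cut a remaining walk $P$ into segments as follows. A segment starting at $a$ chooses a minimizer $c$ at $a$ and ends at the first vertex $b\notin U_c$. The last segment may be incomplete. A complete segment $P'$ has
$$\varphi_c(b)-\varphi_c(a)>5r+\varphi(b)-\varphi(a),\qquad d(c,b)-d(c,a)\le2r+2\lambda^4\ell^+(P').$$
By (2), this gives
$$r<4\lambda^4\ell^+(P')+(\varphi(a)+\bar X_a)-(\varphi(b)+\bar X_b).$$
Summing over the segments shows that there are $\tilde O(\ell^+(P)+L)/r$ of them.

Apart from its last arc, each segment lies inside one $U_c$, where the inductive bound holds with $L'=O(\lambda r)$. The last arc adds at most $1\le r$ to $\ell^-$. Summing these bounds proves the claim. □

*Proof of Theorem 1.* Let $X$ be the distribution of cost $W$. Add a root of value $0$, and express each interval $I_v$ by two arcs between $v$ and the root. Give these arcs the weight $w(E)+1$, where $E$ is the original arc set. Then $\operatorname{val}(X)\le W+1$.

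We maintain a potential $\pi$ such that the reduced lengths $g_e=\ell_e+\pi_u-\pi_v$ of the remaining arcs are at least $-\Delta$. Initially $\pi=0$ and $\Delta=N^\kappa$. While $\Delta\ge1/N$, put
$$\ell'_e=\max(-1,\lceil2g_e/\Delta\rceil).$$
For these lengths, the distribution $\lfloor2(X-\pi)/\Delta\rfloor$ has value at most $W+1$. We will have $|\pi_v|\le N^{\kappa+1}$ throughout, so its range is $O(N^{\kappa+2})$.

Apply Lemma 4. Traversing a cycle many times shows that $\ell'^-\le\beta\ell'^+$ on every remaining cycle. A shortest-path computation therefore yields a potential $z$ with values in $[-N,0]$ that satisfies the lengths $\beta\ell'^+-\ell'^-$.

Add $\Delta z/(4\beta)$ to $\pi$. The new reduced length of $e$ is at least

- $-\Delta/4$ if $\ell'_e\ge1$,
- $-\Delta/2$ if $\ell'_e=0$,
- $-\Delta+\Delta/(4\beta)$ if $\ell'_e=-1$.

So we may multiply $\Delta$ by $1-1/(4\beta)$. Summing the resulting geometric series gives the asserted bound on $\pi$.

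After $\tilde O(1)$ iterations, every remaining cycle has length greater than $-1$, and hence at least $0$. If no root arc was deleted, we return an integer potential that satisfies all remaining arcs and vanishes at the root. Otherwise the claimed bound exceeds $w(E)$, and any choice of $z_v\in I_v$ will do. □

## 4 Approximation Algorithm for MinFs2 on Bounded Domains

**Theorem 2.** *Fix $\varepsilon>0$. Given a normalized instance of MinFs2-D and $\delta\in(0,1/2]$, one can compute $x\in[-1,1]^n$ such that the inequalities violated by more than $\delta$ have total weight*
$$O\big(m^\varepsilon\log^4(1/\delta)\big)\cdot\mathrm{OPT}.$$
*The algorithm is deterministic and runs in time polynomial in the input size and $\log(1/\delta)$.*

We begin with some preprocessing. The case $\mathrm{OPT}=0$ is solved by linear programming. Deleting inequalities in order of increasing weight until the rest is feasible gives an $m$-approximation, so we may assume $\log_2(1/\delta)\le m$. Put
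$$B=\lceil\log_2(1/\delta)\rceil+\lambda\le N,$$
and let $\nu$ be the largest power of two not exceeding $\delta/N^2$.

An inequality whose right-hand side lies outside $[-2,2]$ is always satisfied or always violated, and we set it aside. A *literal* is a variable or its negative. We write $\xi_i(x)$ for the value of literal $i$, and $\bar i$ for the opposite literal. Each inequality takes the form
$$a\,\xi_i(x)+b\,\xi_j(x)\le c_e \tag{3}$$
with $a,b\in[0,1]$, where $i=j$ is allowed. Raise coefficients below $\delta$ to $\delta$, and add $2\delta$ to $c_e$. A fixed optimal point $x^*$ still satisfies the inequalities that it satisfied before.

Guess the largest weight $w^*$ violated by $x^*$ in the original instance. Replace each weight $w_e\le w^*$ by $\lceil mw_e/w^*\rceil$, and each larger weight by $N^8$. Express the domains by inequalities $\frac12\xi_i+\frac12\xi_i\le1$ of weight $N^8$. Also guess the new total weight $W$ of the inequalities originally violated by $x^*$. Then
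$$1\le W\le\min\big(m^2,\ 2m\,\mathrm{OPT}/w^*\big). \tag{4}$$
We try all guesses, stop any run that fails or exceeds its time bound, and return the best point found.

**Lemma 5.** *Let $\delta\le\Delta\le2$. Suppose that $x$ violates each remaining inequality, including the domain inequalities, by at most $\Delta$. In polynomial time one can delete weight $\tilde O(K^2B^2)W$ and find a point $x'$ that violates the rest by at most $(1-1/\alpha)\Delta$, where $\alpha=\tilde O(B)$.*

The algorithm applies this lemma repeatedly.

> **Algorithm 1.** Approximation algorithm for MinFs2-D
>
> **Input:** A preprocessed instance and the number $W$.
> **Output:** A point in $[-1,1]^n$.
>
> 1. Set $x=0$ and $\Delta=2$.
> 2. While $\Delta>\delta$: perform the deletions of Lemma 5, and set $x=x'$ and $\Delta=(1-1/\alpha)\Delta$.
> 3. Return $x$ clipped to $[-1,1]^n$.

To prove Lemma 5, we use a constraint graph whose vertices are the literals. Inequality (3) gives two arcs $f=(\bar j,i)$ and $f'=(\bar i,j)$, each of weight $w_e$. Deleting an arc means deleting its inequality. For a vector $Y$ indexed by the literals, put
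$$\partial_fY=aY_i-bY_{\bar j},\qquad \partial_{f'}Y=bY_j-aY_{\bar i}.$$
For a general arc $f=(u,v)$ we write $\partial_fY=a_fY_v-b_fY_u$. If each literal $i$ changes by $Y_i-Y_{\bar i}$, the left side of (3) changes by $\partial_fY+\partial_{f'}Y$.

Let $g_e\ge-\Delta$ be the slack of $e$ at $x$, and call $e$ *critical* if $g_e<-\Delta/2$. For both arcs of $e$ put $\gamma_f=g_e^++\nu$. Define
$$Y^*_i=\xi_i(x^*-x)^+\in[0,4],\qquad \hat Y_i=Y_i^*+\nu .$$
If $x^*$ satisfies $e$, then $a\,\xi_i(x^*-x)\le g_e+bY^*_{\bar j}$, and symmetrically for $f'$. Hence both arcs of $e$ satisfy
$$\partial_fY^*\le g_e^+,\qquad \partial_f\hat Y\le\gamma_f,\qquad\text{and}\qquad \partial_fY^*+\partial_{f'}Y^*\le g_e. \tag{5}$$
The arcs of the other inequalities have weight at most $2W$.

We do not know the magnitudes of $Y^*$, so we search for a fractional description of them. Let $\mathcal T=\{\nu,2\nu,4\nu,\dots,8\}$. Consider vectors $q$ with a coordinate $q(v,y)$ for each literal $v$ and each $y\in\mathcal T$, and a coordinate $q(f)$ for each arc. The intended vector is
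$$q^*(v,y)=\mathbf 1[\hat Y_v\ge y],\qquad q^*(f)=\mathbf 1[\partial_fY^*\le-\Delta/4].$$

**Definition 2.** *A test is a linear system in $q$ and auxiliary variables that has a solution with $q=q^*$. Its size and its integer coefficients are bounded by a fixed polynomial in $N$. A vector $q$ fails the test if it does not extend to a solution.*

Given $q$, the next two lemmas either make progress or produce a test that $q$ fails. Which tests are run may depend on $q$, but each of them is valid for $q^*$. Below, $k$ is the constant of Theorem 1 for $\kappa=8$.

**Lemma 6.** *Given $q$, one can in polynomial time either find a test that $q$ fails, or delete weight $\tilde O(K^2B^2)W$ and find thresholds $y_v\in\mathcal T$ and a vector $h$ such that*
$$y_v\le h_v\le65,\qquad q(v,y_v)<1/8,\qquad \partial_fh\le400\gamma_f$$
*for all literals $v$ and all remaining arcs $f$.*

*Proof.* We first fix the magnitude of $h$, and then determine its logarithm to increasing precision.

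*Step 1: Magnitudes.* Consider the grid of numbers $y(1+i/N^2)$, where $y\in\mathcal T\setminus\{8\}$ and $i\in\{0,\dots,N^2-1\}$. The first test asks for a $k$-local distribution $Y$ on this grid with $\Pr[Y_v\ge y]=q(v,y)$ and with cost at most $2W$ for the constraints
$$a_fY_v\le(1+N^{-2})\,b_fY_u+\gamma_f. \tag{6}$$
Rounding $\hat Y$ down to the grid shows that $q^*$ passes. Assume that $q$ passes as well.

Let $J=\log_2(8/\nu)=O(B)$. For $0\le j\le J+1$, define
$$\theta_j=\frac18-\frac{j}{16(J+1)},\qquad Q_j(v)=\max\{y\in\mathcal T:q(v,y)\ge\theta_j\}.$$
The quantiles $Q_j(v)$ lie in $[\nu,4]$ and are nondecreasing in $j$. Put
$$\sigma_v=\max_{0\le j\le J}2^{-j}Q_j(v),\qquad y_v=2Q_0(v).$$
Then $Q_0(v)\le\sigma_v\le Q_J(v)$ and $q(v,y_v)<1/8$.

Take $t=32(J+1)^2\lambda^2$ copies of $Y$. For $0\le j\le J$, let $Y_v^{(j)}$ be the value of rank $t(\theta_j+\theta_{j+1})/2$ among the copies at $v$, counted from the largest. By Hoeffding's inequality,
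$$Q_j(v)\le Y^{(j)}_v<2Q_{j+1}(v)$$
holds for all $j$ except with negligible probability. Now define
$$\Psi_v=\max_{0\le j\le J}2^{-j}Y_v^{(j)}.$$
Although $Y_v$ may be spread over many orders of magnitude, $\Psi_v$ is not. The displayed bounds give
$$\sigma_v\le\Psi_v\le4\sigma_v. \tag{7}$$
Indeed, a term with $j<J$ is at most $4\cdot2^{-(j+1)}Q_{j+1}(v)$, and the last term is at most $\nu$.

Constraint (6) is preserved by order statistics and by maxima. Since $\gamma_f\ge0$, it is also preserved by multiplication with $2^{-j}$. So $\Psi$ satisfies (6) whenever all copies do.

*Step 2: A coarse logarithm.* For each arc $f=(u,v)$, choose a rational length $\ell_f$ with
$$0\le\ell_f-\ln\frac{b_f+8\gamma_f/\sigma_u}{a_f}\le\nu .$$
Note that $|\ell_f|=O(B)$. Together, (6) and (7) imply $\ln\Psi_v-\ln\Psi_u\le\ell_f+N^{-2}$.

Apply Theorem 1 with the lengths $\lceil N^2\ell_f\rceil+1$. As $I_v$, take an interval with integer endpoints that contains $[N^2\ln(\sigma_v/5),\,N^2\ln(4\sigma_v/5)]$ and exceeds it by at most 2 at either end. The distribution $\lfloor N^2\ln(\Psi_v/5)\rfloor$, clipped to $I_v$, has cost $\tilde O(B^2)W$. So we delete weight $\tilde O(K^2B^2)W$.

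Dividing the resulting potential by $N^2$ gives a potential $\pi$. Its reduced lengths $\ell^\pi_f=\ell_f+\pi_u-\pi_v$ are at least $-\omega$, where $\omega=2N^{-2}$. The next step changes each $\pi_v$ by at most $4/N$ in total, so that throughout
$$\sigma_v/8\le e^{\pi_v}\le\sigma_v. \tag{8}$$

*Step 3: Halving $\omega$.* Put $\hat\ell_f=\min(\lceil2\ell^\pi_f/\omega\rceil,2N)\ge-2$. The next test asks for a $k$-local distribution $Z$ on $\{-2N,\dots,2N\}$ such that
$$\Pr[Z_v\ge0]\ge q(v,Q_J(v))$$
and such that the cost is at most $2W$ for the constraints
$$Z_v\le\max(Z_u,0)+\hat\ell_f. \tag{9}$$
Here $Q_J(v)$ is a fixed threshold, so the test is linear in $q$.

We check that $q^*$ passes. On an arc satisfying (5), the bound (8) gives
$$a_f\hat Y_v\le(b_f+8\gamma_f/\sigma_u)\max(\hat Y_u,e^{\pi_u}).$$
Thus the integers $\lfloor2(\ln\hat Y_v-\pi_v)/\omega\rfloor$ satisfy (9) with the uncapped length $\lceil2\ell^\pi_f/\omega\rceil$.

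Sort these integers together with $0$. Keep $0$ fixed, and shrink every gap larger than 2 between consecutive values to 2. This preserves signs and brings all values into $[-2N,2N]$. It does not increase a positive difference, and a difference of at most $-1$ or $-2$ retains that bound. Hence (9) holds. Finally, $\hat Y_v\ge Q_J(v)$ implies $Z_v\ge0$, because $Q_J(v)\ge e^{\pi_v}$.

Assume that $q$ passes. Then $\Pr[Z_v\ge0]\ge1/16$, so the maximum of $\lambda^2$ copies of $Z_v$ is negative only with negligible probability. This maximum therefore has cost $\tilde O(W)$ for the ordinary difference constraints with lengths $\hat\ell$.

Theorem 1 deletes weight $\tilde O(K^2)W$ and yields a potential $z$ with $|z_v|\le2N$. Add $\omega z/2$ to $\pi$. All reduced lengths are now at least $-\omega/2$, and each $\pi_v$ has moved by at most $N\omega$. We repeat this step $O(B)$ times, until $\omega\le\nu$.

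*Step 4: The vector $h$.* Choose rationals $h_v\in[16e^{\pi_v},16e^{\pi_v+\nu}]$. By (8), we have $y_v\le2\sigma_v\le h_v\le65$. On each remaining arc,
$$a_fh_v\le e^{3\nu}(b_fh_u+128\gamma_f)\le b_fh_u+400\gamma_f,$$
where the last step uses $\nu\le\gamma_f$. □

**Lemma 7.** *Given $q$ and the output of Lemma 6, one can in polynomial time either find a test that $q$ fails, or delete weight $\tilde O(K^2B)W$ and find a vector $Y$ with the following properties. Every remaining arc has $\partial_fY\le1600\gamma_f$. Every remaining critical inequality has an arc with*
$$\partial_fY\le1600\gamma_f-\Delta/\alpha',\qquad\text{where }\alpha'=\tilde O(B).$$

*Proof.* First run the test
$$\sum_{e\text{ critical}}w_e\big(1-q(f)-q(f')\big)^+\le W,$$
where $f,f'$ are the arcs of $e$. It holds for $q^*$ by (5). If $q$ passes, delete the critical inequalities with $q(f)+q(f')<1/2$, at cost at most $2W$. For each other critical inequality, choose an arc with $q(f)\ge1/4$. Call a chosen arc a *demand* if $(\partial_fh)^-<\Delta/\lambda^3$.

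We now measure in units of $h$. For the coordinatewise product $hz$ and an arc $f=(u,v)$,
$$\partial_f(hz)=a_fh_v(z_v-z_u)+z_u\,\partial_fh. \tag{10}$$
Put $z^*_v=\min(Y^*_v/h_v,1)$ and $s_f=400\gamma_f+(\partial_fh)^-$. On an arc satisfying (5), the vector $hz^*=\min(Y^*,h)$ has $\partial_f(hz^*)\le400\gamma_f$. By (10),
$$a_fh_v(z^*_v-z^*_u)\le s_f. \tag{11}$$
Suppose that $f$ is a demand with $q^*(f)=1$ and $q^*(u,y_u)=0$. Then $Y_u^*\le h_u$, and so $\partial_f(hz^*)\le\partial_fY^*\le-\Delta/4$. In this case (10) gives
$$a_fh_v(z_v^*-z_u^*)\le-\Delta/8. \tag{12}$$

Group the demands by the power of two $D$ with $D\le\Delta/(8a_fh_v)<2D$. Since $a_f\in[\delta,1]$ and $h_v\in[\nu,65]$, there are $O(B)$ groups. For one group, put
$$\omega=\frac D{3N},\qquad R=\min\big(\lfloor1/\omega\rfloor,2N^2\big),\qquad \hat\ell_f=\min\left(\left\lfloor\frac{s_f}{a_fh_v\omega}\right\rfloor,R\right),$$
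where $\hat\ell_f$ is defined for all remaining arcs. The test for this group asks for a $k$-local distribution $Z$ on $\{0,\dots,R\}$, of cost at most $2W$ for the lengths $\hat\ell$, such that each demand $f=(u,v)$ of the group has
$$\Pr[Z_v\le Z_u-2N]\ge q(f)-q(u,y_u). \tag{13}$$

To see that $q^*$ passes, sort the values of $z^*$. Send the least value to $0$, and replace each gap $g$ between consecutive values by $\min(\lfloor g/\omega\rfloor,2N)$. The new values lie in $\{0,\dots,R\}$, and (11) implies the constraint for $\hat\ell_f$. A difference of at least $D=3N\omega$ consists of fewer than $N$ gaps, so it becomes at least $2N$. Thus (12) implies (13).

Assume that $q$ passes. The right side of (13) is at least $1/8$. A demand of the group has $\gamma_f=\nu$, and therefore
$$s_f\le2\Delta/\lambda^3,\qquad a_fh_v\omega>\Delta/(48N),\qquad \lambda^2\hat\ell_f\le N.$$
Give these demands the length $-N$, and give every other arc the length $\lambda^2\hat\ell_f$. The sum of $\lambda^2$ copies of $Z$ has cost $\tilde O(W)$ for these lengths, because some copy realizes the event in (13) except with negligible probability.

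Apply Theorem 1 with the intervals $[0,\lambda^2R]$, deleting weight $\tilde O(K^2)W$. Multiply the resulting potential by $\omega/\lambda^2$. We obtain a vector with entries in $[0,1]$ that satisfies (11) on all remaining arcs. On the demands of the group, the left side of (11) is at most $-\Delta/(48\lambda^2)$.

Let $z$ be the average of these vectors over all groups, or $z=0$ if there are no demands. Put $Y_v=h_v(2+z_v)$. By (10),
$$\partial_fY\le s_f+3(\partial_fh)^+-2(\partial_fh)^-\le1600\gamma_f-(\partial_fh)^-.$$
On a demand, this bound improves by $\Omega(\Delta/(\lambda^2B))$. On every other chosen arc, $(\partial_fh)^-\ge\Delta/\lambda^3$. This proves the lemma. □

*Proof of Lemma 5.* The vectors $q$ that pass all tests form a polyhedron containing $q^*$. It is described by inequalities of polynomial encoding length, and a failed test yields such a separating inequality by linear programming duality.

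For a nonempty polyhedron of this kind, the ellipsoid method reaches, in oracle-polynomial time, a point that the separation procedure does not reject [10, Chapter 6]. We use Lemmas 6 and 7 as this procedure, discarding all deletions made for rejected points. We obtain a vector $Y$ as in Lemma 7, after deleting weight $\tilde O(K^2B^2)W$.

Change each literal $i$ by $(Y_i-Y_{\bar i})/3200$, and round the variables to multiples of $\nu$. Call the resulting point $x'$. The left side of a remaining inequality increases by at most $g_e^++3\nu$. For a critical inequality, this bound improves by $\Delta/(3200\alpha')$.

A noncritical inequality is therefore violated by at most $\Delta/2+3\nu$, and a critical one by at most
$$\Delta+3\nu-\Delta/(3200\alpha').$$
Since $\nu\le\Delta/N^2$ and $\alpha'=\tilde O(N)$, the lemma holds with $\alpha=6400\lceil\alpha'\rceil$. □

*Proof of Theorem 2.* Algorithm 1 performs $O(\alpha B)=\tilde O(B^2)$ iterations and deletes weight $\tilde O(K^2B^4)W$ in total. This is less than $N^8$, so no inequality of weight $N^8$ is ever deleted. In particular, the domain inequalities remain, and Lemma 5 stays applicable. The rounding of $x'$ keeps all encoding lengths polynomial.

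By (4), the original weight of the deleted inequalities is at most
$$\frac{w^*}{m}\,\tilde O(K^2B^4)\,W=O\big(m^\varepsilon\log^4(1/\delta)\big)\,\mathrm{OPT}.$$
When the loop ends, the remaining inequalities are violated by at most $\delta$. Clipping adds at most $2\delta$, and undoing the changes to the coefficients and right-hand sides adds at most $4\delta$. Running the algorithm with $\delta/7$ proves the theorem. □

## 5 Extensions to Exact Feasibility

The tolerance can be moved from the output to the solution with which it is compared.

**Corollary 1.** *Consider a normalized instance of MinFs2-D and $\delta\in(0,1/2]$. Suppose that some point of $[-1,1]^n$ has slack at least $\delta$ in all inequalities outside a set of weight $W$. For fixed $\varepsilon>0$, one can find in polynomial time a point that satisfies exactly all inequalities outside a set of weight $O(m^\varepsilon\log^4(1/\delta))W$.*

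*Proof.* Lower every right-hand side by $\delta$ and apply Theorem 2. □

Now consider a system $Ax\le c$ with integer data and unrestricted real variables. Call an integer $M\ge2$ a *precision bound* if the following hold:

- All coefficients have absolute value at most $M$.
- Every feasible subsystem has a solution in $[-M,M]^n$.
- Every infeasible subsystem has a Farkas certificate whose multipliers are integers in $[0,M]$.

By Cramer's rule, every $M\ge2$ that bounds the absolute subdeterminants of $(A\mid c)$ is a precision bound.

**Corollary 2.** *For fixed $\varepsilon>0$, MinFs2 with integer data has a deterministic polynomial time $O(m^\varepsilon\log^4M)$-approximation, where $M$ is the least precision bound. The retained subsystem is exactly feasible, and $M$ need not be known.*

*Proof.* Suppose first that $M$ is known. Substitute $x=Mx'$, divide each row by $M^2$, and restrict $x'$ to $[-1,1]^n$. The optimum does not change.

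Apply Theorem 2 with $\delta=1/(2mM^3)$, and retain the inequalities violated by at most $\delta$. In the original units, they are violated by at most $1/(2mM)$. If they were infeasible, combining them with the multipliers of a Farkas certificate would give $0\le-1+\frac12$.

If $M$ is unknown, try all powers of two up to twice Hadamard's bound. Check each retained subsystem by linear programming, and return the best feasible one. □

The ratio in Corollary 2 is $m^{\varepsilon+o(1)}$ whenever $\log M\le m^{o(1)}$. In the worst case, however, $\log M$ is linear in $n$ even for bounded coefficients, and then the corollary does not improve on the linear bound. We leave open whether exact feasibility can be achieved with a ratio $O(m^\varepsilon)$ that is independent of the numbers.

## References

1. Alev, V.L., Lau, L.C.: Approximating unique games using low diameter graph decomposition. arXiv:1702.06969 (2017)
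2. Amaldi, E., Kann, V.: On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. Theoretical Computer Science 209, 237–260 (1998)
3. Arora, S., Babai, L., Stern, J., Sweedyk, Z.: The hardness of approximate optima in lattices, codes, and systems of linear equations. Journal of Computer and System Sciences 54(2), 317–331 (1997)
4. Baier, G., Erlebach, T., Hall, A., Köhler, E., Kolman, P., Pangrác, O., Schilling, H., Skutella, M.: Length-bounded cuts and flows. ACM Transactions on Algorithms 7(1) (2010)
5. Bérczi, K., Göke, A., Mendoza-Cadena, L.M., Mnich, M.: Resolving infeasibility of linear systems: A parameterized approach. arXiv:2209.02017 (2022)
6. Carr, R.D., Fleischer, L.K., Leung, V.J., Phillips, C.A.: Strengthening integrality gaps for capacitated network design and covering problems. In: Proceedings of SODA, pp. 106–115 (2000)
7. Daboul, S., Held, S., Vygen, J.: Approximating the discrete time-cost tradeoff problem with bounded depth. arXiv:2011.02446 (2020)
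8. Dabrowski, K.K., Jonsson, P., Ordyniak, S., Osipov, G., Wahlström, M.: Almost consistent systems of linear equations. arXiv:2208.02732 (2022)
9. Goldberg, A.V.: Scaling algorithms for the shortest paths problem. SIAM Journal on Computing 24(3), 494–504 (1995)
10. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer (1988)
11. Hochbaum, D.S., Megiddo, N., Naor, J., Tamir, A.: Tight bounds and 2-approximation algorithms for integer programs with two variables per inequality. Mathematical Programming 62, 69–83 (1993)
12. Kun, G., O'Donnell, R., Tamaki, S., Yoshida, Y., Zhou, Y.: Linear programming, width-1 CSPs, and robust satisfaction. In: Proceedings of ITCS, pp. 484–495 (2012)
13. Lee, E.: Improved hardness for cut, interdiction, and firefighter problems. arXiv:1607.05133 (2016)
14. Leithäuser, N., Krumke, S.O., Merkert, M.: Approximating infeasible 2VPI-systems. In: WG 2012, LNCS 7551, pp. 225–236. Springer (2012)
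15. Miller, G.L., Peng, R., Xu, S.C.: Parallel graph decompositions using random shifts. In: Proceedings of SPAA, pp. 196–203 (2013)
16. OpenAI: Constant-factor hardness of directed feedback vertex set. Preprint, github.com/openai/math (2026)
17. Sherali, H.D., Adams, W.P.: A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. SIAM Journal on Discrete Mathematics 3(3), 411–430 (1990)
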